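\documentclass[11pt,a4paper]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\UU}{\mathbb{U}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\db}{\bar\partial}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\Ext}{\operatorname{Ext}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\He}{\mathrm{He}}

\title[The distance from the Ginibre field to the GFF]{On the rate of convergence and the constant part of the logarithm of the Ginibre characteristic polynomial}
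\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We determine how fast the centered logarithm of the absolute value of the characteristic polynomial of an $N\times N$ complex Ginibre matrix approaches the Gaussian Free Field, in the quadratic Wasserstein distance of the Sobolev space $\HH^{-s}$ of the unit disk. The distance is of order $N^{-s/2}$ for $0<s<2$, asymptotic to $\sqrt{\pi\log N}/(32N)$ for $s=2$, and asymptotic to a multiple of $1/N$ for $s>2$. For $s>2$ no Gaussian field improves on the order $1/N$, and we compute the best constant. This obstruction comes from the constant part of the field: modulo constants, there are Gaussian fields at distance $o(1/N)$.
\end{abstract}

\maketitle

\section{Introduction}

The purpose of this note is to find out how far a convergence theorem of Webb \cite{webb} can be strengthened. Let $h_N$ be the centered logarithm of the absolute value of the characteristic polynomial of the complex Ginibre ensemble, restricted to the unit disk. Rider and Vir\'ag \cite{rv} proved that modulo constants, $h_N$ converges to the Gaussian field $h$ with covariance $-\frac12\log|z-w|$. Webb showed that the constant part does no harm: $h_N$ converges weakly to $h$ in the Sobolev space $\HH^{-s}$ for $s>2$. He also suggested that every $s>0$ should do.

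This suggestion is correct, and is by now easy to confirm (Remark \ref{rem:decay}). The real limitations are quantitative. Write
\[
W_s(g,g')^2=\inf\E\|g-g'\|_{-s}^2,
\]
the infimum being over all couplings. We prove in Theorems \ref{th:low} and \ref{th:high} that as $N\to\infty$,
\[
W_s(h_N,h)\ \begin{cases}\asymp N^{-s/2},&0<s<2,\\[2pt] \sim\sqrt{\pi\log N}/(32N),&s=2,\\[2pt] \sim\sqrt{\mathsf a_s+\mathsf b_s}/N,&s>2.\end{cases}
\]
The constant $\mathsf a_s$ is the price of a white noise of variance $\pi/(8N)$ which is missing from $h_N$. The other constant is
\begin{equation}\label{eq:b}
\mathsf b_s=\frac\pi6\sum_{k,l,m\ge1}\frac1{j_{0,k}^{2+2s}+j_{0,l}^{2+2s}+j_{0,m}^{2+2s}},
\end{equation}
where $j_{0,k}$ are the positive zeros of the Bessel function $J_0$.

One may hope to do better by replacing $h$ with a Gaussian field depending on $N$. For $s<2$ this does not change the order, and for $s=2$ it removes only the logarithm. For $s>2$ the distance from $h_N$ to the set of all Gaussian fields is asymptotic to $\sqrt{\mathsf b_s}/N$, while modulo constants it is $o(1/N)$. So the settings of \cite{rv} and \cite{webb}, which lead to the same limit, differ in the first correction. At order $1/N$, the only non-Gaussian feature of the field lies in the direction of the constants.

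Much is known about finitely many linear statistics. Central limit theorems hold for more general models and on mesoscopic scales \cite{ahm,bbny,ces,ls}, there is a local limit theorem \cite{lz}, and the moment asymptotics of \cite{bdhk} give convergence of powers of $|\det|$ to multiplicative chaos. For one-dimensional spectra, quantitative normal approximations are given in \cite{ahmp,jl,llw}. We know of no published rate of convergence for the law of the whole field $h_N$. Our two corrections do have precedents at the level of cumulants. The white noise is the second term of the classical structure factor $1-e^{-|\xi|^2/4N}$ (see also the formal expansion in \cite{zw}), and for radial statistics the third cumulant was found to be a boundary term in \cite{dlms}. The difficulty is to control the joint law of order $N$ modes, up to the edge of the spectrum and without losing logarithms.

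Our starting point is that multiplication by the Vandermonde determinant turns the Ginibre ensemble into a complex Gaussian space. Chafa\"i \cite{chafai} uses this, together with Hermite expansions, to prove the sharp Poincar\'e inequality obtained also by Suzuki \cite{suzuki}. We carry the resulting integration by parts to third order and, as in Malliavin calculus, invert a random Gram matrix. To pass to couplings we use Talagrand's inequality \cite{tal}, a linearization in the spirit of \cite{ov}, and the Ornstein--Uhlenbeck argument for Stein kernels of \cite{lnp,bonis,fathi}.

We begin with the eigenfunctions of the disk and their potentials, and then introduce the Gaussian fields. Next come the integration by parts formulas and two lemmas on sampling functions at the eigenvalues. With these we estimate the entropy of the low modes of $h_N$. The main theorems are stated and proved in the last section.

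\section{Eigenfunctions of the Laplacian and their logarithmic potentials}

Throughout, $C,c>0$ do not depend on $N$ or on the cut-off $K$ below. They may depend on $s$ and on the order of a derivative or moment. We write $|\cdot|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean norm and inner product (linear in the first argument) of vectors, matrices and tensors, and $\|F\|=(\E|F|^2)^{1/2}$ for random $F$. The unit disk is $\UU$.

\begin{definition}
For $n\in\Z$, $k\ge1$, let $j_{n,k}$ be the $k$th positive zero of $J_{|n|}$ and
\[
e_{n,k}(re^{i\theta})=\frac{J_{|n|}(j_{n,k}r)e^{in\theta}}{\sqrt\pi J_{|n|+1}(j_{n,k})}.
\]
The space $\HH^s$ has the norm $\|\sum a_{n,k}e_{n,k}\|_s^2=\sum|a_{n,k}|^2j_{n,k}^{2s}$. For $K\ge j_{0,1}$, let $\mathcal E_K$ be the complex span of the $e_{n,k}$ with $j_{n,k}\le K$, let $d$ be its dimension, and let $P_K$ be the projection onto it.
\end{definition}

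Recall that $j_{n,k}>|n|$, $j_{n,k}\asymp|n|+k$, and $d\sim K^2/4$ by Weyl's law. We list the real eigenfunctions $e_{0,k}$, $\sqrt2\re e_{n,k}$, $\sqrt2\operatorname{Im}e_{n,k}$ ($n\ge1$) as $\epsilon_1,\epsilon_2,\dots$, with zeros $j_1\le j_2\le\cdots$. A field is a real element $\ell$ of $\HH^{-s}$, and $\ell(\varphi)$ stands for $\int_\UU\ell\varphi$.

For $\varphi\in\mathcal E_K$ put $f_\varphi(z)=\int_\UU\log|z-y|\varphi(y)d^2y$, and let $\mathcal F_K$ be the space of these potentials. As $\varphi\mathbf 1_\UU$ is Lipschitz, $f_\varphi\in C^2(\C)$. The potentials $\alpha_{n,k}=f_{e_{-n,k}}$ are computed in \cite[Section 3]{webb}. One has $\alpha_{-n,k}=\overline{\alpha_{n,k}}$, and for $n\ge0$, with $j=j_{n,k}$,
\begin{equation}\label{eq:alpha}
\alpha_{n,k}(z)=\begin{cases}-2\pi j^{-2}e_{-n,k}(z)-\mathbf 1(n>0)\frac{\sqrt\pi}{nj}\bar z^n,&|z|<1,\\[2pt] \mathbf 1(n=0)\frac{2\sqrt\pi}{j}\log|z|-\mathbf 1(n>0)\frac{\sqrt\pi}{nj}z^{-n},&|z|\ge1.\end{cases}
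\end{equation}
Equip $\mathcal F_K$ with the inner product $(f,f')_*=\frac1\pi\int_\UU\db f\,\overline{\db f'}$. Functions vanishing on the circle are orthogonal to harmonic functions for this form, so
\begin{equation}\label{eq:gram}
(\alpha_{n,k},\alpha_{m,l})_*=\frac{\pi\delta_{n,m}}{j_{n,k}j_{n,l}}\Big(\delta_{k,l}+\frac{\mathbf 1(n>0)}n\Big).
\end{equation}
In particular $\pi\|\varphi\|_{-1}^2\le\|f_\varphi\|_*^2\le C\|\varphi\|_0^2$.

The \emph{frequencies} of a function $w=\sum w_n(r)e^{in\theta}$ are the $n$ with $w_n\ne0$. For real $w$ set $\tilde w=w_0+2\sum_{n<0}w_ne^{in\theta}$, so that $\re\tilde w=w$. If $\varphi$ is real and $\nu=\int\varphi$, then \eqref{eq:alpha} shows that for $|z|\ge1$,
\begin{equation}\label{eq:out}
\db\tilde f_\varphi=\frac\nu{2\bar z},\qquad z\partial f_\varphi=\frac\nu2+\text{negative powers of }z.
\end{equation}
Let $[w]^2=\operatorname{ess\,sup}_r\frac1{2\pi}\int|w(re^{i\theta})|^2d\theta$. Discarding frequencies of $w$ does not increase $[\nabla^mw]$.

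Since $f_\varphi$ is not smooth across the circle, we also need an extension operator. For $w$ smooth on $\overline\UU$, let $\Ext w=w$ on $\overline\UU$ and
\[
\Ext w(re^{i\theta})=\chi(r)\sum_{l=1}^7c_l\,w\big((1-l(r-1))e^{i\theta}\big),\qquad r>1.
\]
Here $\sum_lc_l(-l)^m=1$ for $0\le m\le6$, and $\chi$ is a smooth cut-off equal to $1$ near $1$ and to $0$ beyond $1.1$. This operator creates no new frequencies. For $m\le6$ it is bounded in $C^m$, in the usual Sobolev space $H^m$, and in the norm $\sum_{l\le m}[\nabla^l\cdot]$.

\begin{lemma}\label{le:bern}
Let $f\in\mathcal F_K$, $\|f\|_*\le1$, $b=\db f$ and $\omega(z)=\min(1,|z|^{-K})$. For $m\ge0$, with derivatives taken off the unit circle,
\[
|\nabla^mb|\le CK^{m+1},\qquad\int_\C|\nabla^mb|^2\omega\le CK^{2m}.
\]
If $f$ has no positive frequencies, the same bounds hold for $m\le5$ with $\nabla\Ext f$ in place of $b$.
\end{lemma}

\begin{proof}
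On $\UU$ we have $f=f_0+f_-+f_+$, where $f_0\in\mathcal E_K$ and $f_-,f_+$ are polynomials in $\bar z$ and $z$ respectively, of degree at most $K$ and without constant term. Moreover $\|f_0\|_*^2+\|f_-\|_*^2\le1$. Elliptic regularity for $f_0$ and orthogonality of monomials for $f_-$ give $\|f_0+f_-\|_{H^{m+1}(\UU)}\le CK^m$. Agmon's inequality $\|v\|_{L^\infty}^2\le C\|v\|_{L^2}\|v\|_{H^2}$ then bounds the $C^{m+1}$ norm by $CK^{m+1}$. This gives the claims in $\UU$, and also the last claim, in which $f_+=0$.

Outside the disk, $b=\sum_{0\le n\le K}\beta_n\bar z^{-n-1}$. By the trace inequality, $\sum|\beta_n|^2\le C\|b\|_{L^2(\UU)}\|b\|_{H^1(\UU)}\le CK$. The pointwise bound follows by Cauchy--Schwarz, and the integral bound from $\int_1^\infty r^{-K-1}dr=1/K$.
\end{proof}

\begin{remark}\label{rem:vec}
Since $\sum_a|v_a|^2=\sup_{|x|=1}|\sum_ax_av_a|^2$, the pointwise bounds remain true when $f$ is replaced by the vector formed by an orthonormal basis of $\mathcal F_K$. The same goes for any family with $\|\sum x_af_a\|_*\le C|x|$.
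\end{remark}

\section{The Gaussian fields}

\begin{definition}
Let $Z_{0,k}$ be standard real Gaussians and $Z_{n,k},Z'_n$ ($n\ge1$) standard complex Gaussians, all independent. The limiting field of \cite{webb} is $h=\sum\gamma_{n,k}e_{n,k}$, where $\gamma_{-n,k}=\overline{\gamma_{n,k}}$ and
\[
\gamma_{n,k}=\frac{\sqrt\pi}{j_{n,k}}\Big(Z_{n,k}+\mathbf 1(n>0)\frac{Z'_n}{\sqrt n}\Big),\qquad n\ge0.
\]
The field $g_N$ is obtained from $P_{\sqrt N}h$ by multiplying each $Z_{n,k}$ by $(1-j_{n,k}^2/8N)^{1/2}$.
\end{definition}

Comparing with \eqref{eq:gram}, we find for real $\varphi,\varphi'\in\mathcal E_K$ that
\begin{equation}\label{eq:cov}
\E h(\varphi)h(\varphi')=\re(\tilde f_\varphi,f_{\varphi'})_*,\qquad\tfrac14\|\tilde f_\varphi\|_*^2\le\|f_\varphi\|_*^2\le\E h(\varphi)^2.
\end{equation}
Call a real basis $\varphi_1,\dots,\varphi_d$ of $\mathcal E_K$ \emph{standard} if the $h(\varphi_a)$ are independent standard Gaussians. For such a basis put
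\[
Q_{aa'}=\int\varphi_a\varphi_{a'},\qquad\nu_a=\int\varphi_a,\qquad\Sigma=\mathrm{Id}-\frac\pi{8N}Q.
\]
Then $0\le Q\le K^2/\pi$, and for $K\le\sqrt N$ the vector $(g_N(\varphi_a))$ has covariance $\Sigma$. A standard basis may be chosen to contain the radial functions $j_{0,k}e_{0,k}/\sqrt\pi$. For these $\nu_a=2$, and for the other elements $\nu_a=0$. Hence $|\nu|^2\le CK$ in every standard basis.

\begin{lemma}\label{le:hardy}
Let $(\varphi_a)_{a\ge1}$ be obtained from $(\epsilon_a)$ by Gram--Schmidt orthonormalization with respect to the covariance of $h$. For every field $\ell$ and every $K$,
\[
\|P_K\ell\|_0^2\asymp\sum_{j_a\le K}j_a^{-2}\ell(\varphi_a)^2.
\]
Consequently $\|\ell\|_{-s}^2\asymp\sum_aj_a^{-2-2s}\ell(\varphi_a)^2$ for $s>0$.
\end{lemma}

\begin{proof}
Different $n$, and real and imaginary parts, are uncorrelated, and the case $n=0$ is trivial. Fix $n\ge1$ and let $x_k=j_{n,k}\ell(\sqrt2\re e_{n,k})/\sqrt\pi$, or the same with imaginary parts. When $\ell=h$, these have covariance $\delta_{k,l}+1/n$. So the corresponding numbers $\ell(\varphi_a)$ are $y_k(1+\frac1{n+k-1})^{-1/2}$, where
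\[
y_k=x_k-\frac1{n+k-1}\sum_{l<k}x_l,\qquad\text{equivalently}\qquad x_k=y_k+\sum_{l<k}\frac{y_l}{n+l}.
\]
Hardy's inequality $\sum_k(k^{-1}\sum_{l\le k}t_l)^2\le4\sum_kt_k^2$, applied to $t_l=|y_l|/(n+l)$ and to $t_l=|x_l|/(n+l)$, shows that the partial sums of $x_k^2/(n+k)^2$ and of $y_k^2/(n+k)^2$ are comparable. For the last claim, integrate against $K^{-2s-1}dK$.
\end{proof}

\section{The Ginibre ensemble and integration by parts}

The eigenvalues $z_1,\dots,z_N$ have density proportional to $|\mathsf V|^2e^{-N\sum|z_i|^2}$, where $\mathsf V=\prod_{i<l}(z_l-z_i)$.

\begin{definition}
Let $X(w)=\sum_i(w(z_i)-\E w(z_i))$ and $h_N(z)=X(\log|z-\cdot|)$ for $z\in\UU$. Thus $h_N(\varphi)=X(f_\varphi)$.
\end{definition}

The eigenvalues form a determinantal process with a projection kernel and intensity $\rho(z)=\frac N\pi\mathbb P(\mathrm{Poisson}(N|z|^2)<N)$. Hence $\|X(w)\|^2\le\int|w|^2\rho$, and the number of eigenvalues in a set is a sum of independent Bernoulli variables \cite{hkpv}. The formula for $\rho$ gives $\int|z|^2\rho=(N+1)/2$. With the central limit theorem and Chernoff's bound it also gives
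\begin{equation}\label{eq:rho}
\rho\ge cN\ \text{ on }\UU,\qquad\Big|\rho-\frac N\pi\mathbf 1_\UU\Big|\le\frac N\pi e^{-N(|z|-1)^2}.
\end{equation}

We regularize $h_N$ by a very small noise. Let $\zeta_a$ be independent standard complex Gaussians, independent of the eigenvalues, and put
\[
\eta=N^{-3/2}\sum_{j_a\le\sqrt N}j_a^2(\zeta_a+\bar\zeta_a)\epsilon_a.
\]
From here on $K\le\sqrt N$, and
\[
\kappa=K^2/N,\qquad\delta=K^3/N=K\kappa.
\]
For functions of $x=(\sqrt Nz_1,\dots,\sqrt Nz_N,\zeta_1,\dots,\zeta_d)$ let $D_i=\partial/\partial\bar x_i$. Up to a constant, $F\mapsto F\mathsf V$ is unitary onto $L^2$ of the standard Gaussian measure on $\C^{N+d}$, and it commutes with the $D_i$. The normalized complex Hermite polynomials $H_{p,q}$ form an orthonormal basis of this space, and $D_iH_{p,q}=\sqrt{q_i}H_{p,q-e_i}$. Grouping them by the total degree in $\bar x$, we get an orthogonal decomposition $F=\sum_{q\ge0}F_q$ such that $D_iF_q=(D_iF)_{q-1}$ and
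\begin{equation}\label{eq:hermite}
\E\langle D^mF,D^m\Phi\rangle=m!\sum_q\binom qm\E\langle F_q,\Phi_q\rangle.
\end{equation}
Here and in the next lemma, functions may be vector valued, and the weak derivatives that appear are assumed square integrable.

\begin{lemma}\label{le:ibp}
(i) One has $|\E\langle V,D^m\Phi\rangle|\le C\|\Phi\|\sum_{l=0}^m\|D^lV\|$.

(ii) Let $F=X(u)$, where $u$ has no positive frequencies. Then $\|F\|\le\|DF\|$, and for $M=1,2,3$,
\[
\E\langle F,\Phi\rangle=\sum_{m=1}^M\frac{(-1)^{m-1}}{m!}\E\langle D^mF,D^m\Phi\rangle+\E\langle R_M,\Phi\rangle,
\]
where $R_M$ does not depend on $\Phi$ and $\|R_M\|\le C\sum_{m=M+1}^{2M}N^{(1-m)/2}[\nabla^mu]$.
\end{lemma}

\begin{proof}
The left side of (i) is at most $\sum_q\sqrt{(q+1)\cdots(q+m)}\,\|V_q\|\|\Phi_{q+m}\|$. Apply Cauchy--Schwarz and \eqref{eq:hermite}.

For (ii), we first see as in \cite{chafai} that $F_0=0$. The function $F_0\mathsf V$ is entire and antisymmetric, so $F_0$ is entire. The map $F\mapsto F_0$ commutes with simultaneous rotation of the $z_i$, so $F_0$ has no homogeneous term of positive degree. It is therefore the constant $\E F=0$. Now \eqref{eq:hermite} gives $\|F\|\le\|DF\|$, as well as the identity with $R_M=(-1)^M\sum_{q>M}\binom{q-1}MF_q$. Finally $\binom{q-1}M^2\le C\sum_{m=M+1}^{2M}\binom qm$ and $\|D^mF\|^2=N^{-m}\int|\db^mu|^2\rho$.
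\end{proof}

\begin{lemma}\label{le:lin}
Let $\mu(w)=N^{-1}\sum_iw(z_i)$. For a vector valued Lipschitz function $w$,
\begin{equation}\label{eq:mean}
\Big\|\mu(w)-\frac1\pi\int_\UU w\Big\|\le\frac CN[\nabla w].
\end{equation}
If $w$ vanishes on $\UU$ and has bounded weak derivatives of order $m$, then
\begin{equation}\label{eq:outside}
\|X(w)\|\le CN^{1/4-m/2}[\nabla^mw].
\end{equation}
\end{lemma}

\begin{proof}
Apply $\|F\|\le\|DF\|$ to the part of $w$ with nonpositive frequencies and to the conjugate of the rest. This gives $\|X(w)\|\le C[\nabla w]$. The function $\rho-\frac N\pi\mathbf 1_\UU$ is radial with integral zero, and the angular average of $w$ has Lipschitz constant at most $[\nabla w]$. So \eqref{eq:rho} bounds the mean as required. For \eqref{eq:outside}, use $\|X(w)\|^2\le\int|w|^2\rho$, Taylor's formula in the radial direction, and \eqref{eq:rho}.
\end{proof}

\begin{remark}\label{rem:decay}
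For $n\ge0$ we get from \eqref{eq:alpha} and \eqref{eq:gram} that
\[
\E|X(\alpha_{n,k})|^2\le N^{-1}\int|\db\alpha_{n,k}|^2\rho\le2\pi j_{n,k}^{-2}.
\]
This is the decay asked about in \cite{webb}, and is essentially a case of the Poincar\'e inequality of \cite{chafai,suzuki}. It implies that for $s>0$,
\begin{equation}\label{eq:tail}
\E\Big(\|(1-P_{\sqrt N})h_N\|_{-s}^2+\|(1-P_{\sqrt N})h\|_{-s}^2+\|\eta\|_{-s}^2\Big)\le CN^{-\min(s,5/2)}.
\end{equation}
\end{remark}

\section{Sampling potentials at the eigenvalues}

When $K$ is of order $\sqrt N$, holes and clusters of eigenvalues spoil the operator norms of the matrices we need. We use Schatten norms instead.

\begin{definition}
For a random matrix $A$, let $\|A\|_{(p)}=(K^{-2}\E\tr(A^*A)^{p/2})^{1/p}$. Write $A\in\Sc(t)$ if $\|A\|_{(p)}\le C_pt$ for all $2\le p<\infty$.
\end{definition}

Note that $\|A\|=K\|A\|_{(2)}$. If $A\in\Sc(t)$ and $A'\in\Sc(t')$, then $AA'\in\Sc(tt')$ by H\"older's inequality. The same holds for the entrywise product $A\circ A'$, because its singular values are weakly majorized by the products of those of $A$ and $A'$ \cite[Section 5.5]{hj}. Furthermore, if $A,A'\in\Sc(1)$ have columns $A_i,A'_i$, and $w_i$ are random tensors with $|w_i|\le t$, then
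\begin{equation}\label{eq:schur}
\Big\|\sum_iA_i\otimes A'_i\otimes w_i\Big\|\le CKt.
\end{equation}
Indeed, the squared Euclidean norm of the sum is $\sum_{i,l}\langle A_i,A_l\rangle\langle A'_i,A'_l\rangle\langle w_i,w_l\rangle\le t^2|A^*A||A'^*A'|$.

\begin{lemma}\label{le:upper}
Let $v_1,\dots,v_d$ be $C^2$ off the unit circle. For a unit vector $x\in\C^d$ put $v_x=\sum x_av_a$ and $m_x=|v_x|^2+K^{-4}|\nabla^2v_x|^2$. Suppose that $m_x\le CK^2$ and $\int m_x\omega\le C$ for all such $x$. Then $A=(N^{-1/2}v_a(z_i))_{i,a}\in\Sc(1)$.
\end{lemma}

\begin{proof}
Each $z$ off the circle is the vertex of a sector of radius $1/K$ and fixed aperture which avoids the circle. Sobolev's inequality there gives $|v_x(z)|^2\le CK^2\int_{B(z,1/K)}m_x$. Let $n(y)$ be the number of eigenvalues in $B(y,1/K)$. Then $|Ax|^2\le C\int\kappa nm_x$, and by H\"older's inequality
\[
|Ax|^{2p}\le C\int(\kappa n)^p\omega^{1-p}m_x,\qquad p=1,2,\dots
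\]
Sum this over an orthonormal eigenbasis of $A^*A$. As in Remark \ref{rem:vec}, $\sum_xm_x\le CK^2$. By \eqref{eq:rho} and the Bernoulli representation, $\E(\kappa n(y))^p\le Ce^{-N(|y|-1-1/K)_+^2}$. Since $K\le\sqrt N$,
\[
\|A\|_{(2p)}^{2p}\le C\int e^{pK(|y|-1)_+-N(|y|-1-1/K)_+^2}d^2y\le C.\qedhere
\]
\end{proof}

Choose $\psi_1,\dots,\psi_d\in\mathcal E_K$ whose potentials are orthonormal for $(\cdot,\cdot)_*$, and put $b_a=\db f_{\psi_a}$. Let $J$ be the $(N+d)\times d$ matrix with columns $D\big((h_N+\eta)(\psi_a)\big)$, and let $\Gamma=J^*J$. The first $N$ rows of $J$ are $(N^{-1/2}b_a(z_i))_a$. The others form a constant matrix of operator norm at most $C$. If $\varphi=\sum x_a\psi_a$ and $b=\db f_\varphi$, then
\begin{equation}\label{eq:form}
\langle\Gamma x,x\rangle=\mu(|b|^2)+N^{-3}\|\varphi\|_2^2,\qquad\int_\UU|b|^2=\pi|x|^2,
\end{equation}
where $\|\cdot\|_2$ is the norm of $\HH^2$.

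\begin{lemma}\label{le:lower}
One has $\Gamma^{-1}\in\Sc(1)$. Moreover $J\Gamma^{-1}$ is the sum of a matrix of operator norm at most $C$ and a matrix in $\Sc(\kappa)$.
\end{lemma}

\begin{proof}
We show that for a small constant $c_0$ and all $\lambda\le c_0$,
\begin{equation}\label{eq:count}
\E\,\#\{\text{eigenvalues of }\Gamma\text{ in }[0,\lambda]\}\le CK^2e^{-c\max(\kappa^{-1},\lambda^{-1/3})}.
\end{equation}
Integrating this gives $\Gamma^{-1/2}\mathbf 1(\Gamma\le c_0)\in\Sc(\kappa)$. Both claims follow, as $J\Gamma^{-1/2}$ is an isometry.

Let $x$ be a unit eigenvector with eigenvalue at most $\lambda$, and let $\varphi,b$ be as in \eqref{eq:form}. We have $\|\varphi\|_{-1}\le C$ and $\|\varphi\|_1\le\|\varphi\|_{-1}^{1/3}\|\varphi\|_2^{2/3}$. With Plancherel's theorem this gives
\[
\int_\C|\nabla^2b|^2\le C\|\varphi\|_1^2\le CM,\qquad M=\min(K^4,\lambda^{2/3}N^2).
\]
Also $\|\varphi\|_1\ge c$, so there is nothing to prove unless $M\ge c$. Put $r=\varepsilon M^{-1/4}\le1$, with $\varepsilon$ a small constant.

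For $y\in\UU$, the set $B(y,r)\cap\UU$ contains a disk of radius $r/2$. In it fix, measurably in $y$, three disks of radius $r/20$ centered at the vertices of an equilateral triangle of circumradius $r/4$. On $B(y,r)$, the function $b$ is uniformly within $Cr\|\nabla^2b\|_{L^2(B(y,r))}$ of an affine function. Hence for any points $y_1,y_2,y_3$ of the three disks,
\[
|b(y)|^2\le C\sum_{l=1}^3|b(y_l)|^2+Cr^2\int_{B(y,r)}|\nabla^2b|^2.
\]
Call $y$ good if each of the three disks contains at least half its expected number of points $z_i$, and bad otherwise. By \eqref{eq:rho} this expected number is at least $cNr^2$, and $y$ is bad with probability at most $3e^{-cNr^2}$. For good $y$, averaging over the points in each disk replaces the sum above by $C(Nr^2)^{-1}\sum_{z_i\in B(y,r)}|b(z_i)|^2$. Integration in $y$ now yields
\[
\int_{\rm good}|b|^2\le C\lambda+Cr^4M\le1
\]
if $c_0$ and $\varepsilon$ are small. Thus $\int_{\rm bad}|b|^2\ge\pi-1$. By Remark \ref{rem:vec}, the sum of $|b|^2$ over orthonormal eigenvectors is at most $CK^2$. So their number is at most $CK^2$ times the area of the bad set, which proves \eqref{eq:count}.
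\end{proof}

\section{The Fisher information and entropy of the low modes}

For a random vector whose density $\varrho$ with respect to the standard Gaussian measure is smooth and positive, let $\Ent=\E\log\varrho$ and $I=\E|\nabla\log\varrho|^2$. The logarithmic Sobolev inequality says that $\Ent\le I/2$. Below, $\phi:\R^d\to\R^d$ is smooth and bounded with bounded derivatives, and $\nabla^*\phi(y)=y\cdot\phi(y)-\operatorname{div}\phi(y)$. Thus $\E\nabla^*\phi=\E\langle\nabla\log\varrho,\phi\rangle$.

Fix a standard basis of $\mathcal E_K$ and define the vectors
\[
Y=\big((h_N+\eta)(\varphi_a)\big)_a,\quad f=(f_{\varphi_a})_a,\quad u=\Ext\tilde f,\quad F=X(u),\quad\Phi=\phi(Y).
\]
Because of the noise, $Y$ has a smooth positive density. By \eqref{eq:cov}, Lemma \ref{le:bern} and Remark \ref{rem:vec}, $|\nabla^mf|\le CK^m$ off the circle and $|\nabla^mu|\le CK^m$, for $1\le m\le6$. The function $f-\re u$ vanishes on $\UU$, so \eqref{eq:outside} with $m=3$ and the definition of $\eta$ give
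\begin{equation}\label{eq:YF}
\|Y-\re F\|\le C\delta N^{-1/4}+C\delta\kappa^{1/2}\le C\delta\kappa^{1/4}.
\end{equation}
The remainders of Lemma \ref{le:ibp} satisfy $\|R_2\|\le C\delta$ and $\|R_3\|\le C\delta\kappa^{1/2}$.

\begin{proposition}\label{pr:fisher}
For all $K\le\sqrt N$, one has $I(Y)\le C\delta^2$.
\end{proposition}

\begin{proof}
We must show that $|\E\nabla^*\phi(Y)|\le C\delta\|\Phi\|$. By \eqref{eq:YF} and Lemma \ref{le:ibp},
\begin{equation}\label{eq:start}
\E\langle Y,\Phi\rangle=\re\E\langle DF,D\Phi\rangle-\tfrac12\re\E\langle D^2F,D^2\Phi\rangle+O(\delta\|\Phi\|).
\end{equation}
Define $(N+d)\times d$ matrices, whose last $d$ rows vanish, by
\[
U_{ia}=N^{-1/2}\db u_a(z_i),\quad U'_{ia}=N^{-1}\db^2u_a(z_i),\quad J'_{ia}=N^{-1}\db b_a(z_i).
\]
Then $DF=U$ and $D^2F_a=\diag(U'_a)$, where the subscript picks a column. Let $\xi_a\in\C^d$ be the coordinates of $\sum_{a'}\partial_{a'}\phi_a(Y)\varphi_{a'}$ in the basis $\psi_1,\dots,\psi_d$, and let $\xi$ have columns $\xi_a$. By the chain rule, for some matrices $H_a$,
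\[
D\Phi=J\xi,\qquad D^2\Phi_a=JH_aJ^T+\diag(J'\xi_a).
\]
Let $E$ be the matrix $J^*U$ minus the matrix with entries $(u_a,f_{\psi_{a'}})_*$ in position $(a',a)$. By \eqref{eq:cov},
\[
\re\langle DF,D\Phi\rangle=\operatorname{div}\phi(Y)+\re\langle E,\xi\rangle.
\]
For the second order term let $\Pi=J\Gamma^{-1}J^*$ and $T_a=\Pi\diag(U'_a)\Pi^T$. The map $A\mapsto\Pi A\Pi^T$ is an orthogonal projection fixing $JH_aJ^T$, and the diagonal of $T_a$ is $(\Pi\circ\Pi)U'_a$. Hence
\[
\langle D^2F,D^2\Phi\rangle=\langle T,D^2\Phi\rangle+\langle E',\xi\rangle,\qquad E'=J'^*\big(U'-(\Pi\circ\Pi)U'\big).
\]
As $\xi=\Gamma^{-1}J^*D\Phi$, formula \eqref{eq:start} becomes
\[
\E\nabla^*\phi(Y)=\re\E\langle V,D\Phi\rangle-\tfrac12\re\E\langle T,D^2\Phi\rangle+O(\delta\|\Phi\|),
\]
with $V=J\Gamma^{-1}(E-\frac12E')$. By Lemma \ref{le:ibp}(i), it remains to bound $V$, $DV$, $T$, $DT$ and $D^2T$ by $C\delta$ in $L^2$. These are bounded functions for fixed $N$, since $\nabla b_a$ is Lipschitz and $\Gamma\ge cN^{-3}$.

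Let $\theta_i,\theta'_i$ be independent random signs, included in the expectation, and let $D_\theta=\sum\theta_iD_i$. Then $\|DA\|=\|D_\theta A\|$ and $\|D^2A\|=\|D_\theta D_{\theta'}A\|$. Applied to a matrix as in Lemma \ref{le:upper}, $D_\theta$ replaces $v_a$ by $N^{-1/2}\db v_a$ and changes the signs of some rows. By Lemmas \ref{le:bern} and \ref{le:upper}, applying $m\le2$ such derivations to $J$, $J^*$ or $U$ gives a matrix in $\Sc(\kappa^{m/2})$. Likewise $J'^*,U'\in\Sc(\kappa^{1/2})$, and their first derivatives are in $\Sc(\kappa)$. The Leibniz rule, the formula $D_\theta\Gamma^{-1}=-\Gamma^{-1}(D_\theta\Gamma)\Gamma^{-1}$ and Lemma \ref{le:lower} now give
\begin{gather*}
J\Gamma^{-1},\ \Pi,\ D_\theta\Pi,\ D_\theta D_{\theta'}\Pi,\ E,\ D_\theta E\in\Sc(1),\\
D_\theta(J\Gamma^{-1})\in\Sc(\kappa^{1/2}),\qquad E',\ D_\theta E'\in\Sc(\kappa).
\end{gather*}
This handles the part of $V$ containing $E'$. The rows of $U'$, $D_\theta U'$ and $D_\theta D_{\theta'}U'$ have length at most $C\kappa$, so \eqref{eq:schur} handles $T$ and its derivatives.

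It remains to treat $J\Gamma^{-1}E$. We have $E=\mu(w)-\frac1\pi\int_\UU w$, where $w=(\bar b_{a'}\db u_a)_{a',a}$ satisfies $|\nabla w|\le CK^3$. Thus $\|E\|_{(2)}\le C\kappa$ by \eqref{eq:mean}, and $\|D_\theta E\|_{(2)}\le C\kappa$ by direct differentiation. The splitting in Lemma \ref{le:lower} then gives $\|J\Gamma^{-1}E\|_{(2)}+\|J\Gamma^{-1}D_\theta E\|_{(2)}\le C\kappa$. Lastly $\|E\|_{(3)}^2\le\|E\|_{(2)}\|E\|_{(6)}\le C\kappa$, so
\[
\|D_\theta(J\Gamma^{-1})E\|_{(2)}\le\|D_\theta(J\Gamma^{-1})\|_{(6)}\|E\|_{(3)}\le C\kappa.\qedhere
\]
\end{proof}

We next identify the terms of size $\delta$. In $\nabla^m\phi$, the first index is the component of $\phi$.

\begin{proposition}\label{pr:exp}
For $K\le\sqrt N$ there are real random tensors $T_m$, not depending on $\phi$, with $\|T_m\|\le C\delta\kappa^{1/4}$ and
\[
\E\nabla^*\phi(Y)=-\frac\pi{8N}\E\langle Q,\nabla\phi(Y)\rangle+\frac1{16N}\E\langle\nu^{\otimes3},\nabla^2\phi(Y)\rangle+\sum_{m=0}^3\E\langle T_m,\nabla^m\phi(Y)\rangle.
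\]
\end{proposition}

\begin{proof}
Call a term negligible if it can be put into the last sum. We use Lemma \ref{le:ibp} with $M=3$. The errors from \eqref{eq:YF} and $R_3$ are negligible. By the chain rule, the coefficients of the derivatives of $\phi$ in $\langle D^3F,D^3\Phi\rangle$ are multiples of
\[
N^{-2}\mu\big(\db^3u\otimes\partial^lf\otimes(\partial f)^{\otimes(3-l)}\big),\qquad l=1,2,3.
\]
Lemma \ref{le:upper} applies to $K^{-2}\db^3u$ and $K^{1-l}\partial^lf$. So by \eqref{eq:schur} these coefficients have norm at most $CK^5/N^2=C\delta\kappa$. With $w=\re(\db u\otimes\partial f)$, we are left with
\begin{equation}\label{eq:three}
\begin{split}
\E\langle Y,\Phi\rangle={}&\E\Big\langle\E\mu(w)+\frac{X(w)}N-\frac{\re\mu(\db^2u\otimes\partial^2f)}{2N},\nabla\phi\Big\rangle\\
&-\E\Big\langle\frac{\re\mu(\db^2u\otimes\partial f\otimes\partial f)}{2N},\nabla^2\phi\Big\rangle+\text{negligible}.
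\end{split}
\end{equation}
In the two terms with $\db^2u$ we may replace $\mu$ by $\frac1\pi\int_\UU$, since by \eqref{eq:mean} this costs $CK^5/N^2$.

\emph{The covariance.} We have $|\nabla^2w|\le CK^4$. By \eqref{eq:out}, the angular average of $w$ agrees with $\nu^{\otimes2}/(4r^2)$ to first order at $r=1$. It therefore equals $\frac14\nu^{\otimes2}(2-r^2)+O(K^4(r-1)^2)$. Using \eqref{eq:cov}, \eqref{eq:rho} and $\int|z|^2\rho=(N+1)/2$, we get
\[
\E\mu(w)=\mathrm{Id}-\frac{\nu^{\otimes2}}{8N}+O(\delta\kappa^{1/2}).
\]
By Plancherel's theorem, $\re\int_\C\db^2\tilde f\otimes\partial^2f=\frac1{16}\int\Delta f\otimes\Delta f=\frac{\pi^2}4Q$. By \eqref{eq:out}, the exterior of the disk contributes $\frac\pi4\nu^{\otimes2}$ to the left side. Hence
\[
-\frac1{2\pi N}\re\int_\UU\db^2u\otimes\partial^2f=-\frac\pi{8N}Q+\frac{\nu^{\otimes2}}{8N}.
\]
The two displays add up to $\Sigma$, with a negligible error.

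\emph{The cubic term.} Let $v=\Ext\tilde w$, so that $[\nabla^mv]\le CK^{m+2}$ for $m\le2$. By \eqref{eq:outside} with $m=2$, replacing $X(w)$ by $\re X(v)$ in \eqref{eq:three} is negligible. Apply Lemma \ref{le:ibp} with $M=1$ to $X(v)$ and $\nabla\phi(Y)$. After division by $N$, the remainder has norm at most $CK^4N^{-3/2}=C\delta\kappa^{1/2}$. In the main term, $\nabla^2\phi$ has the coefficient $N^{-1}\re\mu(\db v\otimes\partial f)$, and we again replace $\mu$ by $\frac1\pi\int_\UU$ at the cost $CK^5/N^2$. So the total coefficient of $\nabla^2\phi$ is $\tau/N$, where
\[
\tau=\frac1\pi\re\int_\UU\db\tilde w\otimes\partial f-\frac1{2\pi}\re\int_\UU\db^2u\otimes\partial f\otimes\partial f.
\]
Only the part symmetric in the last two indices matters. Contract both of them with $x\in\R^d$, and put $f_x=x\cdot f$, $w_x=\re(\db u\,\partial f_x)$ and $\nu_x=x\cdot\nu$. On the unit circle, \eqref{eq:out} says that $\db u=\nu z/2$, and that $z\partial f_x$ has mean $\nu_x/2$ and no positive frequencies. So $\tilde w_x$, which has no positive frequencies either, has mean $\nu\nu_x/4$ there. The formula $\int_\UU\db A=\frac12\int_0^{2\pi}A(e^{i\theta})e^{i\theta}d\theta$ now gives
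\begin{align*}
\frac1\pi\re\int_\UU\db\tilde w_x\,\partial f_x&=\frac{\nu\nu_x^2}8-\frac1\pi\int_\UU w_x\,\partial\db f_x,\\
\frac1{2\pi}\re\int_\UU\db^2u\,(\partial f_x)^2&=\frac{\nu\nu_x^2}{16}-\frac1\pi\int_\UU w_x\,\partial\db f_x.
\end{align*}
The integrals over the disk cancel, and what remains is $\nu\nu_x^2/16$.
\end{proof}

To combine the two propositions, let $Z$ be an independent standard Gaussian vector and put $Y_t=e^{-t}Y+\beta_tZ$, where $\beta_t=\sqrt{1-e^{-2t}}$. It is classical \cite[Chapter 5]{bgl} that
\begin{equation}\label{eq:bruijn}
\Ent(Y)=\int_0^\infty I(Y_t)dt,\qquad I(Y_t)\le e^{-2t}I(Y).
\end{equation}
Suppose a random vector $Y$ satisfies $\E\nabla^*\phi(Y)=\sum_{m\le3}\E\langle S_m,\nabla^m\phi(Y)\rangle$ for all $\phi$. Conditioning on $Z$ gives $\E\nabla^*\phi(Y_t)=\sum_me^{-(m+1)t}\E\langle S_m,\nabla^m\phi(Y_t)\rangle$. Gaussian integration by parts in $Z$ then shows that
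\begin{equation}\label{eq:score}
I(Y_t)=\Big\|\E\Big(\sum_{m\le3}e^{-(m+1)t}\beta_t^{-m}S_m\He_m(Z)\Big|Y_t\Big)\Big\|^2.
\end{equation}
Here $\He_m$ is the tensor of real Hermite polynomials of degree $m$, contracted with the last $m$ indices of $S_m$, and $\|S_m\He_m(Z)\|^2\le m!\|S_m\|^2$.

\begin{corollary}\label{co:ent}
For $K\le\sqrt N$, the relative entropy of the law of $P_K(h_N+\eta)$ is at most $C\delta^2$ with respect to that of $P_Kh$, and at most $C\delta^2(\kappa^{1/6}+K^{-1})$ with respect to that of $P_Kg_N$.
\end{corollary}

\begin{proof}
The first entropy is $\Ent(Y)\le I(Y)/2$. The second is $\Ent(Y')$ with $Y'=\Sigma^{-1/2}Y$. Since $1-\kappa/8\le\Sigma\le1$ and $\|Y\|\le CK$, we have $I(Y')\le2I(Y)+C\kappa^2\|Y\|^2\le C\delta^2$. Apply Proposition \ref{pr:exp} to $\Sigma^{-1/2}\phi(\Sigma^{-1/2}\cdot)$, and count the cubic term, of norm at most $CK^{3/2}/N$, as an error. Then \eqref{eq:score} holds for $Y'$ with $\|S_m\|\le C\delta\varepsilon$, where $\varepsilon=\max(\kappa^{1/4},K^{-3/2})$. Splitting the integral in \eqref{eq:bruijn} at $t_0\le1$ gives $\Ent(Y')\le C\delta^2(t_0+\varepsilon^2t_0^{-2})$. Take $t_0=\varepsilon^{2/3}$.
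\end{proof}

\begin{corollary}\label{co:fixed}
Fix $K$ and let $N\to\infty$. Put $p=p_2+p_3$, where
\[
p_2=-\frac\pi{16}\langle Q,\He_2\rangle,\qquad p_3=\frac1{48}\langle\nu^{\otimes3},\He_3\rangle.
\]
(i) For $\psi\in C_c^\infty(\R^d)$, $N(\E\psi(Y)-\E\psi(Z))\to\E p(Z)\psi(Z)$.

(ii) If $V$ is a polynomial vector field with $\nabla^*V=p$, there are couplings of $Y$ and $Z$ with $\|Y-Z-V(Z)/N\|=o(1/N)$.
\end{corollary}

\begin{proof}
By Pinsker's inequality, the law of $Y$ tends to that of $Z$ in total variation. So Proposition \ref{pr:exp} and Gaussian integration by parts give $N\E\nabla^*\phi(Y)\to\E p(Z)\nabla^*\phi(Z)$. This proves (i), because $\psi-\E\psi(Z)=\nabla^*\phi$ for $\phi(y)=\int_0^\infty e^{-t}\E\nabla\psi(e^{-t}y+\beta_tZ)dt$.

For fixed $t>0$, \eqref{eq:score} says that $N^2I(Y_t)=\|\E(P(Z)|Y_t)\|^2+o(1)$, where $P$ is a polynomial not depending on $N$. For bounded $P$ this quantity is continuous in the law of $(Z,Y_t)$ in total variation. By truncation, we may thus compute the limit as if $Y$ were standard Gaussian. In that case $\E(\He_m(Z)|Y_t)=\beta_t^m\He_m(Y_t)$, and the limit is $2e^{-4t}\|p_2(Z)\|^2+3e^{-6t}\|p_3(Z)\|^2$. By \eqref{eq:bruijn}, Proposition \ref{pr:fisher} and dominated convergence,
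\[
N^2\Ent(Y)\to\tfrac12\|p(Z)\|^2.
\]
Given $\varepsilon>0$, choose $V'\in C_c^\infty$ such that $V'$ and $q=\nabla^*V'$ are within $\varepsilon$ of $V$ and $p$ in Gaussian $L^2$. For large $N$, the map $G_N(y)=y+V'(y)/N$ is a diffeomorphism. The vector $G_N(Z)$ has density $1+q/N+r_N/N^2$ with respect to the Gaussian measure, where the $r_N$ are uniformly bounded and $\E r_N(Z)=0$. By (i),
\begin{align*}
N^2\Ent(G_N^{-1}(Y))&=N^2\Ent(Y)-N^2\E\log\big(1+q(Y)/N+r_N(Y)/N^2\big)\\
&\to\tfrac12\|p(Z)-q(Z)\|^2\le\varepsilon^2/2.
\end{align*}
Talagrand's inequality, recalled in \eqref{eq:tal} below, gives a coupling with $\|G_N^{-1}(Y)-Z\|\le(\varepsilon+o(1))/N$. Apply $G_N$, and let $\varepsilon\to0$ slowly.
\end{proof}

\section{The rate of convergence of the logarithm of the characteristic polynomial}

We use Talagrand's inequality \cite{tal} in the triangular form in which it was proved. Let $(Y_1,\dots,Y_n)$ have a positive density. Let $Z_a$ be the image of $Y_a$ under the increasing map which takes its conditional law given $Y_1,\dots,Y_{a-1}$ to the standard Gaussian law. Then $Z_a$ is independent of $Y_1,\dots,Y_{a-1}$, and for every $m\le n$,
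\begin{equation}\label{eq:tal}
\sum_{a\le m}\E(Y_a-Z_a)^2\le2\Ent(Y_1,\dots,Y_m).
\end{equation}

\begin{definition}
Let $\mathcal D_s(N)=\inf_gW_s(h_N,g)$, where $g$ runs over all Gaussian fields in $\HH^{-s}$, with any mean and covariance. Let $\dot{\mathcal D}_s(N)$ be the same quantity with $\|\ell\|_{-s}$ replaced by $\inf_{t\in\R}\|\ell-t\|_{-s}$.
\end{definition}

\begin{theorem}\label{th:low}
As $N\to\infty$, one has $\mathcal D_s(N)\asymp N^{-s/2}$ for $0<s\le2$, and $W_s(h_N,h)\asymp N^{-s/2}$ for $0<s<2$. For $s=2$,
\[
W_2(h_N,h)\sim\frac{\sqrt{\pi\log N}}{32N}.
\]
\end{theorem}

\begin{proof}
\emph{The distance to $g_N$.} Orthonormalize the $\epsilon_a$ with $j_a\le\sqrt N$ with respect to the covariance of $g_N$, and apply \eqref{eq:tal} to the resulting coordinates of $P_{\sqrt N}h_N+\eta$. This couples that field with $g_N$. Let $\ell$ be the difference of the two. The covariance of $g_N$ is smaller than that of $h$, so in the basis of Lemma \ref{le:hardy}, Corollary \ref{co:ent} gives
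\[
\E\sum_{j_a\le K}\ell(\varphi_a)^2\le C\frac{K^6}{N^2}\big(\kappa^{1/6}+K^{-1}\big)\qquad\text{for all }K\le\sqrt N.
\]
Use Lemma \ref{le:hardy}, sum over $K=2^{-i}\sqrt N\ge2$, and add \eqref{eq:tail}. For $s\le2$ this yields
\begin{equation}\label{eq:gN}
W_s(h_N,g_N)^2\le CN^{-s}+\frac C{N^2}\sum_KK^{4-2s}\big(\kappa^{1/6}+K^{-1}\big)\le CN^{-s}.
\end{equation}

\emph{The distance from $g_N$ to $h$.} Consider a mode with $j=j_{n,k}\le\sqrt N$. In the coupling used to define $g_N$, the mean square difference of the two coefficients is $\frac{\pi j^2}{256N^2}(1+O(j^2/N))$. In any coupling, it is at least the squared difference of their standard deviations, hence at least
\[
\frac{(\pi/8N)^2}{4\E|\gamma_{n,k}|^2}=\frac{\pi j^2}{256N^2}\Big(1+O\Big(\frac1{|n|+1}\Big)\Big).
\]
With \eqref{eq:tail}, this gives $W_s(g_N,h)^2\le CN^{-s}$ for $s<2$. As $\sum j_{n,k}^{-2}/(|n|+1)<\infty$, it also gives
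\[
W_2(g_N,h)^2=\frac\pi{256N^2}\Big(\sum_{j_a\le\sqrt N}j_a^{-2}+O(1)\Big)\sim\frac{\pi\log N}{1024N^2},
\]
by Weyl's law. In view of \eqref{eq:gN}, it remains to show $\mathcal D_s(N)\ge cN^{-s/2}$.

\emph{The lower bound.} Let $r=(2N)^{-1/2}$ and take at least $cN$ disjoint disks $B(y_l,r)\subset\UU$. Fix $\chi\in C_c^\infty(\UU)$ with $\chi\ge0$ and $\chi=1$ on $B(0,1/2)$, and put $\chi_l=\chi((\cdot-y_l)/r)$. The variable $S=\sum_i\chi_l(z_i)$ vanishes with probability at least $1/2$. By \eqref{eq:rho} and the Bernoulli representation, $S\ge1$ with probability at least $c$.

If a Gaussian variable $G$ satisfies $\|S-G\|\le\varepsilon$, then $\mathbb P(|G|\le2\varepsilon)\ge1/4$. So its standard deviation and mean are $O(\varepsilon)$, whence $\|S\|\le C\varepsilon$ and $\varepsilon\ge c$. Since $h_N(\Delta\chi_l)=2\pi(S-\E S)$, any coupling of $h_N$ with any Gaussian field $g$ has
\[
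\sum_l\E\big((h_N-g)(\Delta\chi_l)\big)^2\ge cN.
\]
On the other hand $\|\sum t_l\Delta\chi_l\|_s^2\le Cr^{-2-2s}\sum t_l^2$. This holds for even integers $s\ge0$ because the supports are disjoint, and in between by H\"older's inequality. By duality, the sum above is at most $CN^{1+s}\E\|h_N-g\|_{-s}^2$.
\end{proof}

Now let $s>2$. Let $\mathsf C$ and $\mathsf Q$ be the covariance operators on $\HH^{-s}$ of $h$ and of white noise, so that $\mathsf Q\epsilon_a=j_a^{-2s}\epsilon_a$. Define
\[
\mathsf a_s=\sup_K\mathsf a_{s,K},\qquad\mathsf a_{s,K}=\max_{A=A^*=P_KAP_K}\Big(\frac\pi8\tr(A\mathsf Q)-\tr(A\mathsf CA)\Big).
\]
The operator $\mathsf C$ dominates $\diag(\pi j_a^{-2-2s})$, and its diagonal is at most twice as large. So $\mathsf a_s$ lies between $\frac\pi{512}\sum j_a^{2-2s}$ and $\frac\pi{256}\sum j_a^{2-2s}<\infty$.

\begin{theorem}\label{th:high}
Let $s>2$ and let $\mathsf b_s$ be given by \eqref{eq:b}. As $N\to\infty$,
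\[
N^2W_s(h_N,h)^2\to\mathsf a_s+\mathsf b_s,\qquad N^2\mathcal D_s(N)^2\to\mathsf b_s,\qquad N\dot{\mathcal D}_s(N)\to0.
\]
\end{theorem}

\begin{proof}
Fix $K$. Given a standard basis and $y\in\R^d$, let $Ly\in\mathcal E_K$ be the field with $(Ly)(\varphi_a)=y_a$. Choose the basis so that $\|Ly\|_{-s}^2=\sum\lambda_ay_a^2$ and so that it contains the radial functions $j_{0,k}e_{0,k}/\sqrt\pi$. For those, $\lambda_a=\pi j_{0,k}^{-2-2s}$ and $\nu_a=2$.

For $m=2,3$, let $\Psi_m$ be obtained from $p_m$ by dividing the term with indices $a_1,\dots,a_m$ by $\lambda_{a_1}^{-1}+\dots+\lambda_{a_m}^{-1}$. Put $V_m=(\lambda_a^{-1}\partial_a\Psi_m)_a$. Then $\nabla^*V_m=p_m$, the vector field $V_2$ is linear, and the components of $V_2(Z)$ are orthogonal to those of $V_3(Z)$. Also $\E\|LV_m(Z)\|_{-s}^2=\E p_m(Z)\Psi_m(Z)$. For $m=2$ this equals
\[
\frac{\pi^2}{128}\sum_{a,a'}\frac{\lambda_a\lambda_{a'}Q_{aa'}^2}{\lambda_a+\lambda_{a'}}=\mathsf a_{s,K}.
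\]
To see the last equality, maximize entry by entry in the orthonormal basis where $P_K\mathsf CP_K=\diag(\lambda_a)$ and $\mathsf Q$ has entries $\sqrt{\lambda_a\lambda_{a'}}Q_{aa'}$. For $m=3$, since $3!\cdot2^6/48^2=1/6$, we get the part $\mathsf b_{s,K}$ of \eqref{eq:b} in which all three zeros are at most $K$.

\emph{Lower bounds.} Suppose that along a subsequence, $h_N$ is coupled with Gaussian fields $g^{(N)}$ and $N^2\E\|h_N-g^{(N)}\|_{-s}^2\to M^2<\infty$. Let $Z^{(N)}=(g^{(N)}(\varphi_a))_a$. By Corollary \ref{co:ent} and \eqref{eq:tal}, the law of this Gaussian vector is at Wasserstein distance $O(1/N)$ from the standard one. So it is the law of $Z+A_N(Z)/N$ for a bounded sequence of affine maps $A_N$, which we may assume converges to $A$. The polynomial $q=\nabla^*A$ has degree at most two. For $\psi\in C_c^\infty$, Corollary \ref{co:fixed}(i) gives
\[
N\,\E\big(\psi(Y)-\psi(Z^{(N)})\big)\to\E(p-q)(Z)\psi(Z).
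\]
Estimating the left side by Taylor's formula, and recalling that $P_K\eta$ is of order $N^{-3/2}$, we get
\[
\E(p-q)(Z)\psi(Z)\le M\Big(\sum_a\lambda_a^{-1}\E\,\partial_a\psi(Z)^2\Big)^{1/2}.
\]
This extends to polynomials $\psi$ by approximation. Taking $\psi=\Psi_3$, which is orthogonal to $q$ and $p_2$, gives $M^2\ge\mathsf b_{s,K}$. If $g^{(N)}=h$, then we may take $q=0$, and $\psi=\Psi_2+\Psi_3$ gives $M^2\ge\mathsf a_{s,K}+\mathsf b_{s,K}$. Now let $K\to\infty$.

\emph{Upper bounds.} Besides $V_3$, the vector field
\[
V_3'(y)=\tfrac1{48}\big((\nu\cdot y)^2-|\nu|^2\big)\nu
\]
also satisfies $\nabla^*V_3'=p_3$. Let $V$ be either $V_2+V_3$ or $V_2+V_3'$. We first check that
\begin{equation}\label{eq:small}
K^{-2s}\,\E\|LV(Z)\|_0^2\to0\qquad\text{as }K\to\infty.
\end{equation}
Observe that $L\nu=P_K1$, the projection of the constant function. Hence $\E\|LV_3'(Z)\|_0^2\le C|\nu|^4\le CK^2$. For $m=2,3$, the coefficients of $V_m$ are at most those of $\nabla p_m$ in absolute value, so $\|V_m(Z)\|^2\le C(|Q|^2+|\nu|^6)\le CK^6$. Splitting the sum in Lemma \ref{le:hardy} at $K_1=K^{3/(1+s)}$, we obtain
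\[
\E\|LV_m(Z)\|_0^2\le CK_1^{2s}(\mathsf a_s+\mathsf b_s)+CK_1^{-2}K^6=o(K^{2s}).
\]
This proves \eqref{eq:small}.

Couple $Y$ with $Z=(h(\varphi_a))_{a\le d}$ as in Corollary \ref{co:fixed}(ii), with $Z$ conditionally independent of $(h_N,\eta)$ given $Y$. For $K<j_a\le\sqrt N$, let $\varphi_a$ be as in Lemma \ref{le:hardy}, and define $h(\varphi_a)$ from the coordinates of $h_N+\eta$ by the triangular map in \eqref{eq:tal}. These are independent standard Gaussians, independent of $Z$, so we can complete them to a copy of $h$. Let $\ell=P_{\sqrt N}(h_N+\eta-h)$. Integrating Lemma \ref{le:hardy} over cut-offs larger than $K$ gives
\[
\|(1-P_K)\ell\|_{-s}^2\le CK^{-2s}\|P_K\ell\|_0^2+C\sum_{K<j_a\le\sqrt N}j_a^{-2-2s}\ell(\varphi_a)^2.
\]
By \eqref{eq:tal}, Corollary \ref{co:ent} and dyadic summation, the last sum has mean at most $CK^{4-2s}/N^2$. Moreover $NP_K\ell=LV(Z)+o(1)$ in mean square. With \eqref{eq:tail} and \eqref{eq:small}, we conclude that
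\begin{equation}\label{eq:final}
\lim_{K\to\infty}\limsup_{N\to\infty}\E\|N(h_N-h)-LV(Z)\|_{-s}^2=0.
\end{equation}

Take $V=V_2+V_3$. Then \eqref{eq:final} gives the upper bound for $W_s(h_N,h)$. The field $g=h+LV_2(Z)/N$ is linear in $h$, hence Gaussian, and \eqref{eq:final} also gives the upper bound for $\mathcal D_s(N)$.

Finally take $V=V_2+V_3'$, with $g$ defined in the same way. Up to the error in \eqref{eq:final}, $N(h_N-g)$ equals $\frac1{48}((\nu\cdot Z)^2-|\nu|^2)P_K1$. Modulo constants we may replace $P_K1$ by $P_K1-1$. The mean square norm is then at most $C|\nu|^4K^{-2s}\le CK^{2-2s}$, which tends to zero as $K\to\infty$.
\end{proof}

\begin{remark}
We have not determined whether $N^{s/2}W_s(h_N,h)$ converges for $s<2$, where the distance comes from modes on the scale of the eigenvalue spacing. Nor have we found the true order of $\dot{\mathcal D}_s(N)$ for $s>2$.
\end{remark}

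\end{document}
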